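\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\hadam}{\boxdot}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Hardness of Weighted Tensor Completion\\ on Good Sampling Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

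\begin{abstract}
Completion from a deterministic sampling pattern requires that the pattern determine the unknown tensor and that an algorithm be able to find it. For matrices, small discrepancy of the pattern guarantees both. We prove that for tensors it does not, assuming only that NP has no randomized quasi-polynomial time algorithms. In every order $n\geq5$, no efficient algorithm can estimate rank-two sign tensors noticeably better than by guessing zero, even from noiseless entries on a pattern of arbitrarily small constant discrepancy. In every order $n\geq3$, the same holds on patterns that stably determine all bounded tensors of any prescribed rank. The patterns may contain $d^{n-0.01}$ of the $d^n$ entries, and the algorithm may choose the weight in its error metric. We also show that recognizing good patterns is hard.
\end{abstract}

\section{Introduction}
Tensor completion asks for the missing entries of a low-rank array. Most of its theory supposes that the observed positions are random. When they are dictated by the application, one has a fixed pattern $\Omega$ and wants a guarantee for all low-rank tensors, including those that depend on $\Omega$.

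Chao, Huang and Needell \cite{CHN}, extending the matrix theory of Foucart et al.\ \cite{FNPPW}, formulated this as \emph{weighted universal tensor completion}. They asked for which rank-one weights a given pattern admits efficient recovery, and how such a weight can be found or verified. Their algorithm works when the reweighted pattern is spectrally close to the weight in every unfolding. Statistical recovery needs much less: it is enough that every large box receive a fair share of the samples. This leaves two questions.

\textbf{Main questions.} Suppose that $\Omega$ stably determines every bounded low-rank tensor. Is there then some reasonably flat weight for which recovery is efficient? Can one efficiently verify that a pattern is good for a given weight?

\subsection{Contributions}
We answer both questions negatively, in every order $n\geq3$, under worst-case assumptions on NP. The separation is as wide as possible. On our patterns, least squares has arbitrarily small error for all flat weights at once, while an efficient algorithm cannot improve on the zero estimate for any of them. This happens already for noiseless $\pm1$ tensors of CP rank two.

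For $n\geq5$ the patterns have arbitrarily small discrepancy, so every box contains almost the same fraction of the samples as under uniform sampling. Matrix completion is easy on such patterns, so this obstruction is specific to tensors.

To our knowledge, all earlier evidence for a statistical--computational gap in tensor completion rests on average-case conjectures or concerns restricted classes of algorithms. The universal model is what makes a worst-case reduction possible. The difficulty is that the reduction must compute the entries on a pattern that determines \emph{every} low-rank tensor, without knowing the tensor itself.

\subsection{Organization}
Section~\ref{sec:rel} reviews earlier work, fixes notation and states the problem. Section~\ref{sec:main} contains the results and an outline of the reduction. The upper bound is proved in Appendix~\ref{app:upper} and the lower bounds in Appendices~\ref{app:code}--\ref{app:final}.

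\section{Related Work, Background, and Problem Statement}\label{sec:rel}
\subsection{Matrix Completion}
Efficient recovery from expander-like patterns is analyzed in \cite{HSS,FNPPW}. Chatterjee \cite{Cha} characterizes the dense patterns that allow stable recovery and shows that a convex program succeeds on all of them. He asks for an analogous theory of sparse patterns. The hardness results in \cite{Pee,HMRW} concern finding some low-rank matrix that fits the data. They do not promise that the pattern is adequate for estimation.

\subsection{Tensor Completion}
For random patterns, sum-of-squares methods succeed with about $d^{n/2}$ entries, and improvements would lead to new algorithms for random XOR problems \cite{BM,FR}. For deterministic patterns, \cite{HZ,HLRZ} derive error bounds from hypergraph mixing, for estimators that are not known to be efficient. Our first lower bound shows that small discrepancy alone cannot yield an efficient estimator. In a different setting, Blanc et al.\ \cite{BKST} base statistical--computational tradeoffs on NP-hardness, for concept classes that they construct for this purpose.

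\subsection{Proof Systems}
The closest construction to ours is Khot's quasi-random PCP \cite{Khot}; see \cite{HS} for a recent version. It has subexponential size and imperfect completeness, and its number of queries grows as its parameters improve. We need quasi-polynomial size, exact data, and three or five queries.

We borrow several ideas. Rank gaps from moment matrices are due to Khot and Saket \cite{KS} and Guruswami, Ren and Tang \cite{GRT}; Lemma~\ref{lem:rank} is a variant for unique solutions. We use the sum-check recursion \cite{LFKN} and a test modeled on H{\aa}stad's \cite{Has}. Rank-one moves, and functions that are affine along a pseudorandom set of directions, appear in work on Cayley high-dimensional expanders \cite{Gol,Mao}. Appendix~\ref{app:three} is in the spirit of the hitting theorems in \cite{MOS,HHM}.

\subsection{Preliminaries and Notations}
Tensors have order $n$ and side $d$, and $\hadam$ is the entrywise product. The tensor $\T_\Omega$ equals $\T$ on $\Omega\subseteq[d]^n$ and is zero elsewhere. Let $K_{r,\beta}$ be the set of tensors with all Tucker ranks at most $r$ and $\|\T\|_\infty\leq\beta$. A \emph{box} is a set $I_1\times\cdots\times I_n$ with $I_k\subseteq[d]$. Quasi-polynomial in $N$ means $2^{(\log N)^{O(1)}}$. The classes RQP and BPQP are the quasi-polynomial time versions of RP and BPP.

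Besides standard inequalities, we use three published results.
\begin{enumerate}
\item[(R1)] \emph{Isolation} \cite{VV}. A randomized polynomial-time map sends unsatisfiable formulas to unsatisfiable 3-CNFs. It sends a satisfiable formula to a uniquely satisfiable 3-CNF with inverse polynomial probability.
\item[(R2)] \emph{Line--point test} \cite[Theorem 1.5]{HKSS}. There is $\tau_0>0$ with the following property. Let $\varphi:\F_q^M\to\F_q$, and assign a polynomial of degree at most $D$ to each line. Suppose that these agree at a random point of a random line with probability at least $\varepsilon>\varepsilon_0>(D/q)^{\tau_0}$. Then some polynomial of degree at most $D$ agrees with $\varphi$ on at least an $\varepsilon-\varepsilon_0$ fraction of $\F_q^M$.
\item[(R3)] \emph{List decoding} \cite{STV}. There is a constant $C$ with the following property. Given access to $\varphi:\F_q^M\to\F_q$ and $\varepsilon\geq C\sqrt{D/q}$, one can output a list of efficient randomized oracle programs in randomized time $\mathrm{poly}(M,D,\log q,1/\varepsilon)$. With high probability, each polynomial of degree at most $D$ that agrees with $\varphi$ on an $\varepsilon$ fraction of points is computed by one of them.
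\end{enumerate}

\subsection{Tensor Completion Problem under Study}
As in \cite{CHN}, an algorithm receives $\Omega$ and $\T_\Omega+\mathcal Z_\Omega$, where $\mathcal Z$ has independent $\mathcal N(0,\sigma^2)$ entries. It must work for every $\T$ in the class. For a nonzero weight $\W\geq0$, its error is
\[
\err_\W(\widehat\T)=\frac{\|\W^{(1/2)}\hadam(\T-\widehat\T)\|_F^2}{\|\W^{(1/2)}\|_F^2}.
\]
For a sign tensor, the estimate $0$ has error $1$. We call $\W$ \emph{$\delta$-flat} if no entry exceeds $1/\delta$ times the average entry. Some such condition is needed, since a weight concentrated on one observed entry makes the noiseless problem trivial. We do not require $\W$ to have rank one.

\begin{definition}[Good patterns]
The discrepancy of $\Omega$ is
\[
\disc(\Omega)=\max_{\text{boxes }I}\left|\frac{|\Omega\cap I|}{|\Omega|}-\frac{|I|}{d^n}\right|.
\]
The pattern is $(\gamma,c)$-spread if $|\Omega\cap I|\geq c|\Omega|$ for every box $I$ whose sides all have size at least $\gamma d$.
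\end{definition}
A pattern with discrepancy at most $\gamma^n/2$ is $(\gamma,\gamma^n/2)$-spread.

\section{Main Results}\label{sec:main}
\subsection{General Upper Bound}
We first record, by a routine argument, that spread patterns allow statistical recovery.

\begin{theorem}\label{thm:upper}
For all $n,r$ and $\varepsilon>0$ there is $\gamma>0$ such that the following holds for every $(\gamma,c)$-spread pattern. Any $\T,\T'\in K_{r,\beta}$ satisfy
\[
\frac{\|\T-\T'\|_F^2}{d^n}\leq\varepsilon\beta^2+\frac2c\cdot\frac{\|(\T-\T')_\Omega\|_F^2}{|\Omega|}.
\]
Moreover, for every $\T\in K_{r,\beta}$, the least squares estimator over $K_{r,\beta}$ satisfies
\[
\E\sup_{\delta\text{-flat }\W}\err_\W(\widehat\T)\leq\frac1\delta\left(\varepsilon\beta^2+\frac{C_{n,r}\,\beta\sigma}{c}\sqrt{\frac d{|\Omega|}}\right).
\]
\end{theorem}

\subsection{Computational Lower Bounds}
Fix $n$ and a rational $a\in(1,n)$. Let $\mathfrak P$ be either of the following classes of patterns with $d^a/2\leq|\Omega|\leq2d^a$.
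\begin{enumerate}
\item[(i)] For $n\geq5$ and any fixed $\varepsilon>0$: the patterns with $\disc(\Omega)\leq\varepsilon$.
\item[(ii)] For $n\geq3$ and any fixed $\gamma\in(0,1)$: the $(\gamma,c)$-spread patterns, where $c=c(n,\gamma)>0$ is a sufficiently small constant.
\end{enumerate}

\begin{theorem}[Recovery is hard]\label{thm:main}
Let $\delta>0$. Suppose that a randomized quasi-polynomial time algorithm has the following property. For every $\Omega\in\mathfrak P$ and every $\pm1$ tensor $\T$ of CP rank at most two, on input $(\Omega,\T_\Omega)$ it returns, with probability at least $\delta$, a $\delta$-flat weight $\W$ and a tensor $\widehat\T$ such that
\[
\err_\W(\widehat\T)\leq1-\delta.
\]
Then $\mathrm{NP}\subseteq\mathrm{RQP}$.
\end{theorem}

The rank of $\widehat\T$ is unrestricted. Since $d/|\Omega|\to0$, Theorem~\ref{thm:upper} shows that a suitable choice of $\mathfrak P$ makes the minimax error as small as desired, for any fixed rank and noise level.

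\begin{theorem}[Verification is hard]\label{thm:cert}
Let $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized quasi-polynomial time algorithm distinguishes the following two cases:
\begin{itemize}
\item $\Omega\in\mathfrak P$;
\item two $\pm1$ tensors of CP rank at most two agree on $\Omega$ and differ in at least a $\frac12-\delta$ fraction of all entries.
\end{itemize}
\end{theorem}

\begin{remark}[Matrices and rank one]
Class (i) is easy when $n=2$, by the argument of \cite{HSS}. Choose a completion of least max-norm. Its difference from the truth has max-norm at most $2\beta\sqrt r$, so the entrywise square of this difference has max-norm at most $4r\beta^2$. Grothendieck's inequality then bounds the mean squared error by $O(r\beta^2\disc(\Omega))$.

Rank two is also the smallest possible in Theorem~\ref{thm:main}. A rank-one sign tensor that fits the data can be found by Gaussian elimination over $\F_2$, and Theorem~\ref{thm:upper} applies to it.
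\end{remark}

\subsection{Outline of the Reduction}
A uniquely satisfiable formula gives a space $Y$ of binary matrices whose nonzero members have large rank. A known coset of $Y$ contains a rank-one matrix that encodes the solution. We associate a sign tensor $\T_y$ with every binary matrix $y$. Its observed entries depend only on the coset of $y$, and it has rank at most two when $y$ has rank one.

The main task is to prove that the pattern is good. A three-query check (Appendix~\ref{app:check}) removes the correlations that come from $Y$, but two of its queries share a ``table'', and this alone would create large empty boxes. We therefore let an index of the tensor contain an \emph{unordered} collection of queries. The shared tables are hidden among many others, whose values cancel because determinants are affine along rank-one directions. With five modes, all parts of a query can be moved at once, which gives small discrepancy. With three modes we move one part at a time, and a submartingale argument shows that every large box is still hit.

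\section{Conclusions}
For tensors, the statistical adequacy of a pattern does not imply efficient recovery under any flat weight. Efficient universal guarantees need a stronger hypothesis, such as the spectral condition of \cite{CHN}. We have not obtained small discrepancy in orders three and four, nor a reduction of polynomial size. Our results say nothing about uniformly random patterns.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Put $\mathcal D=\T-\T'$ and $\eta=\sqrt\varepsilon/2$. In each mode, the slices of $\mathcal D$ lie in a sup-norm ball of radius $2\beta$ in a space of dimension at most $2r$. They can therefore be divided into $M=M(n,r,\eta)$ classes of diameter at most $\eta\beta/n$. On a product of classes, $\mathcal D$ varies by at most $\eta\beta$. If all these classes have size at least $\gamma d$, the product contains at least $c|\Omega|$ samples, so on it
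\[
\mathcal D^2\leq2\eta^2\beta^2+2\|\mathcal D_\Omega\|_F^2/(c|\Omega|).
\]
The other products cover at most an $nM\gamma$ fraction of the entries. Taking $\gamma=\varepsilon/(8nM)$ proves the first claim.

For least squares, $\mathcal D=\widehat\T-\T$ satisfies $\|\mathcal D_\Omega\|_F^2\leq2\langle\mathcal Z_\Omega,\mathcal D\rangle$. In each mode choose a basis of slices of maximal volume. By Cramer's rule, every slice has coefficients in $[-1,1]$ in this basis. Hence $\mathcal D$ is a sum of at most $(2r)^n$ rank-one tensors bounded by $2\beta$. The expected maximum of $\langle\mathcal Z_\Omega,\cdot\rangle$ over rank-one sign tensors is at most $\sigma\sqrt{2nd|\Omega|}$. Thus $\E\|\mathcal D_\Omega\|_F^2\leq4(2r)^n\beta\sigma\sqrt{2nd|\Omega|}$. Finally, $\err_\W\leq\delta^{-1}d^{-n}\|\mathcal D\|_F^2$ for every $\delta$-flat $\W$. \qed

\section{Encoding a Formula}\label{app:code}
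Let $\Phi$ be a 3-CNF in $N$ variables and let $R\geq2$ be a constant. Put
\[
h=\lceil4R\log_2(N+1)\rceil,\qquad H=2h,\qquad q=2^{h^2},\qquad\F=\F_q.
\]
The letter $\pi$ ranges over the $h^2$ automorphisms of $\F$, and $\Tr x=\sum_\pi x^\pi$. All $o(1)$ terms refer to $N\to\infty$ with the other parameters fixed. They are uniform over the bounded functions involved.

\subsection{A Rank Gap}
Identify the subsets of $[N]$ of size at most $4R$ with distinct strings in $\{0,1\}^h$. Consider linear functionals $\ell$ on the functions $\{0,1\}^N\to\F_2$ of degree at most $8R$. We require $\ell$ to vanish on the indicator of every subcube of codimension at most $8R$ on which some clause is identically false. The matrix of $\ell$ is $y_{S,S'}=\ell(x^{S\cup S'})$, padded with zeros to size $2^h\times2^h$. Let $Y$ be the space of these matrices with $\ell(1)=0$. The same conditions over $\F$ define $Y_\F=Y\otimes\F$.

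Evaluation at a solution $w$ gives the matrix $y^w=\xi\xi^T$, where $\xi_S=w^S$. If $\Phi$ is satisfiable, Gaussian elimination finds a matrix $y^*$ with $\ell(1)=1$, and $y^w\in y^*+Y$ for every solution $w$.

\begin{lemma}\label{lem:rank}
If $\Phi$ has at most one solution, every nonzero $y\in Y_\F$ has rank at least $R$.
\end{lemma}
\begin{proof}
Choose a minimal set $S_0$ with $\ell(x^{S_0})\neq0$. It is nonempty. Take the rows $S$ and columns $S_0\setminus S$, where $S\subseteq S_0$ has size $\lfloor|S_0|/2\rfloor$. They form a nonsingular diagonal submatrix of size at least $|S_0|$. We may thus assume that $|S_0|<R$.

Call $\ell(1_C)$ the mass of a subcube $C$. Each subcube obtained by fixing the variables in $S_0$ has nonzero mass, and at least one contains no solution.

We claim that a solution-free subcube $C$ of nonzero mass contains two disjoint subcubes of nonzero mass, obtained by fixing at most three more variables. Suppose that no single variable achieves this. Then each variable $x_i$ has a unique value $w_i$ that carries nonzero mass. The point $w$ lies in $C$ and so falsifies a clause. Split $C$ according to the variables of that clause. If only one piece had nonzero mass, it would be the piece containing $w$. That piece has mass zero, which proves the claim.

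Repeating this step gives $R$ disjoint subcubes of nonzero mass and codimension at most $4R$. On their indicators, the form $(p,p')\mapsto\ell(pp')$ is diagonal and nonsingular.
\end{proof}

\subsection{A Determinantal Code}
View $y$ as a vector indexed by $\{0,1\}^H$, and let $\Pi$ be an $\F_2$-linear projection onto $Y$. Let $\mathbb M$ be the space of matrices over $\F$ with $2H$ columns and with rows indexed by $[2H]\times\{0,1\}$. For $Z\in\mathbb M$ we use the following notation.
\begin{itemize}
\item For $J\in\{0,1\}^k$, $\det_JZ$ is the minor on the rows $(l,J_l)$ and the first $k$ columns.
\item For $S\in\{0,1\}^h$, $\det'_SZ$ is the minor on the rows $(h+l,S_l)$ and the columns $h+1,\dots,2h$.
\item $Z[l\leftarrow e]$ is $Z$ with column $l$ replaced by $e$, and $e_j$ is the unit vector of row $j$.
\item $Z_\flat$ retains only columns $1,\dots,h$, and $Z_\sharp$ only columns $h+1,\dots,2h$. Other columns become zero.
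\item $DZ$ is $Z$ with the rows $(l,b)$, $l\leq h$, set to zero.
\end{itemize}
For any $y$ define
\begin{align*}
f_y(Z)&=\textstyle\sum_Jy_J\det_JZ,&K(Z)&=\textstyle\sum_{I,J}\Pi_{IJ}\det_{(I,J)}Z,\\
g_y(Z,Z')&=\textstyle\sum_{S,S'}y_{S,S'}\det_SZ\,\det'_{S'}Z',&G_y(Z,Z')&=f_y(Z+DZ').
\end{align*}
Put $P_0(Z,Z')=f_y(Z)K(Z')$ and, for $1\leq l\leq H$,
\begin{equation}\label{eq:sum}
P_l(Z,Z')=\sum_{b\in\{0,1\}}P_{l-1}\bigl(Z[l\leftarrow e_{(l,b)}],\,Z'[H+l\leftarrow e_{(H+l,b)}]\bigr).
\end{equation}
Define $P'_0,\dots,P'_H$ in the same way with the roles of $Z$ and $Z'$ exchanged. The codeword of $y$ is
\[
C_y=(g_y,G_y,P_0,\dots,P_H,P'_0,\dots,P'_H):\mathbb M^2\to\F^{2H+4}.
\]
It is linear in $y$ and has degree at most $3H$. The \emph{local identities} for a tuple $(g,G,P_l,P'_l)$ are \eqref{eq:sum}, its primed version, and
\begin{gather}
P_0=P'_H\,K(Z'),\qquad P'_0=P_H\,K(Z),\label{eq:link}\\
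G(Z,0)=P'_H(Z,0),\qquad g(Z,Z')=G(Z_\flat,Z'_\sharp),\label{eq:g}\\
G(Z,Z')=G(Z,Z'[l\leftarrow0])+1_{l\leq H}\sum_j(DZ')_{jl}\,G(Z[l\leftarrow e_j],Z'[l\leftarrow0])\quad(l\leq2H).\label{eq:exp}
\end{gather}

\begin{lemma}\label{lem:code}
A tuple of functions satisfies the local identities everywhere if and only if it equals $C_y$ for some $y\in Y_\F$.
\end{lemma}
\begin{proof}
Placing $e_{(l,J_l)}$ in column $l$ for each $l\leq H$ turns $f_y$ into $y_J$. Placing $e_{(H+l,J_l)}$ in column $H+l$ for each $l\leq H$ turns $K$ into $\sum_I\Pi_{IJ}\det_I$. Thus $C_y$ has $P_H=f_{\Pi y}(Z')$ and $P'_H=f_{\Pi y}(Z)$. For $y\in Y_\F$ this gives \eqref{eq:link} and the first part of \eqref{eq:g}. The second part is the formula for a block triangular determinant, and \eqref{eq:exp} is linearity in a column.

Conversely, assume the identities. By the primed recursion, $P'_H$ depends only on the first $H$ columns of $Z$ and the last $H$ columns of $Z'$. These are exactly the columns replaced in \eqref{eq:sum}. Let $y_J$ be the value of $P'_H$ after the replacements indexed by $J$. Then \eqref{eq:sum} and \eqref{eq:link} give $P_H=f_{\Pi y}(Z')$. Symmetrically, $P'_H=f_{\Pi y'}(Z)$, where $y'=\Pi y$. Hence $y=\Pi y'=y'\in Y_\F$. This determines all $P_l$ and $P'_l$. Now \eqref{eq:g} determines $G(Z,0)$, and \eqref{eq:exp} determines $G$ by induction on the number of nonzero columns of $Z'$. Finally \eqref{eq:g} determines $g$.
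\end{proof}

\subsection{Tables and Labels}
Let $\mathbb X$ be the space of concatenations
\[
X=[Z_1|\cdots|Z_R|O_1|\cdots|O_{2R+2}]
\]
of matrices in $\mathbb M$. We call the $Z_i$ \emph{seeds}. List the seeds, the matrices $0,(Z_1)_\flat,(Z_1)_\sharp$, and all $Z_1[l\leftarrow e]$ with $e$ zero or a unit vector. Let $\Gamma_X(\lambda)$ be the Lagrange curve through these $O(h^2)$ matrices at fixed distinct nodes. Put
\[
\Gamma_X(\lambda,\tau)=\Gamma_X(\lambda)+\sum_i\tau_iO_i,\qquad\tau\in\F^{2R+2}.
\]
A \emph{random direction} is a matrix $V=xx'^T\in\mathbb X$, where $x,x'$ are independent uniform vectors. A \emph{table} is a tuple $\X=(X,V,X',V')$ with $X,X'$ independent and uniform. In a \emph{plain} table $V=V'=0$. In a \emph{wide} table $V,V'$ are independent random directions. For a parameter $\theta=(s,\lambda,\tau;s',\lambda',\tau')$ let
\[
z(\theta)=\bigl(\Gamma_{X+sV}(\lambda,\tau),\,\Gamma_{X'+s'V'}(\lambda',\tau')\bigr)\in\mathbb M^2.
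\]
We write $z^\pi$ and $\theta^\pi$ for the result of applying $\pi$ to the second half only. For a binary matrix $y$, the \emph{label} of $\X$ is
\[
\Lambda_y(\X)=(L_\pi)_\pi,\qquad L_\pi(\theta)=C_y(z(\theta)^\pi).
\]
Each $L_\pi$ is a polynomial map in $\theta^\pi$ of degree at most some $\Delta=O(h^3)$. Let $\LL$ be the $\F_2$-space of all tuples of polynomial maps with this property. Since $\theta$ has a constant number of coordinates, $\dim\LL=h^{O(1)}$. Write $\Lambda_Y(\X)=\{\Lambda_y(\X):y\in Y\}$.

We use three facts.
\begin{enumerate}
\item[(F1)] On either half of a table, points with linearly independent $\tau$-vectors are independent and uniform, even given the seeds, directions and parameters. Up to $2R+2$ uniform $\tau$-vectors are linearly independent except with probability $O(1/q)$.
\item[(F2)] If $V,V'$ have rank at most one, then for every $y$ the map $L_\pi$ is affine in $s$ and, separately, in $s'^\pi$. Indeed, $\Gamma_X(\lambda,\tau)$ has the form $XM+M'$, so it changes by a multiple of a fixed matrix of rank at most one. Each term of $C_y$ has at most one minor depending on each argument, and minors are affine along such directions.
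\item[(F3)] If $|f|\leq1$ and $V,V'$ are random directions, then $\E_sf(X+sV)$ and $\E_{s,s'}f(X+sV,X'+s'V')$ have variance at most $2/q$. Indeed, the nontrivial eigenvalues of the walk $X\mapsto X+sV$ are $\Prob\{x^TMx'=0\}\leq2/q$ for $M\neq0$.
\end{enumerate}

\section{The Three-Query Check}\label{app:check}
Everything in this appendix applies to both kinds of table. The constructions in Appendices~\ref{app:check}--\ref{app:three} make sense for every $\Phi$. In their analysis we assume that $\Phi$ has at most one solution.

\subsection{Definition}
There are two kinds of \emph{item}. Each has a value in $\F_2$ that is linear in $y$.
\begin{itemize}
\item A \emph{probe} is a pair $(z,c)$, where $z\in\mathbb M^2$ and $c$ is an $\F_2$-linear functional on $(\F^{2H+4})^{h^2}$. Its value is $\val_y=c((C_y(z^\pi))_\pi)$.
\item A \emph{block} is a tuple $(\X,\rho,\rho',c)$ with $\rho,\rho'\in\F^\times$ and $c\in\LL^*$. Put $\hat c(L)=c((\rho\rho'^\pi L_\pi)_\pi)$. Its value is $\val_y=\hat c(\Lambda_y(\X))$. We call $(\rho,\rho',c)$ the \emph{fiber} of the block.
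\end{itemize}
A \emph{check} gives a probe $(z(\theta),c_1)$ to mode 1, and blocks with a common table $\X$ to modes 2 and 3. The table, $\theta$ and the four scalars are chosen independently at random. The functionals are uniform subject to
\begin{equation}\label{eq:check}
c_1(L(\theta))+\hat c_2(L)+\hat c_3(L)+\nu(L)=0\qquad\text{for all }L\in\Lambda_Y(\X).
\end{equation}
In an \emph{ordinary} check, $\nu=0$.

In the \emph{special} check we also choose uniform $\alpha,\alpha'\in\F^R$ and uniform parameters $\theta'_1,\dots,\theta'_R$ for the second half of the table. Let $B=(B_1,\dots,B_R)$ be the matrices at these parameters. Mode 1 also receives $(B,\alpha')$, and mode 2 receives $\alpha$. Let $M_\pi(L)_{ij}$ be the $g$-coordinate of $L_\pi$, evaluated at the node of $Z_i$ (with $s=0$, $\tau=0$) on the first half and at $\theta'_j$ on the second. Define
\[
\nu(L)=\sum_\pi\sum_{i,j}\Tr\bigl(\alpha_i\alpha_j'^{\pi}M_\pi(L)_{ij}\bigr).
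\]
Then $\nu_y:=\nu(\Lambda_y(\X))$ is linear in $y$ and otherwise depends only on $(Z_i)_i,\alpha,B,\alpha'$. For $y=\xi\xi^T$ it factors:
\begin{equation}\label{eq:factor}
\nu_y=\Tr\Bigl(\sum_{i,S}\alpha_i\xi_S{\det}_SZ_i\Bigr)\cdot\Tr\Bigl(\sum_{j,S}\alpha'_j\xi_S{\det}'_SB_j\Bigr).
\end{equation}
The first factor depends only on the data of mode 2, and the second only on those of mode 1.

For any $L$, the expression $\nu(L)$ is an $\F_2$-bilinear form in $(\alpha,\alpha')$. Its rank satisfies
\begin{equation}\label{eq:rk}
\operatorname{rk}\nu(L)\geq\operatorname{rank}M_\pi(L)\qquad\text{for every }\pi.
\end{equation}
To see this, extend scalars to $\F$. The maps $\alpha\mapsto\alpha_i^\pi$ form a basis of the linear forms. In this basis, the matrix of $\nu(L)$ has $M_\pi(L)$ as a submatrix.

\subsection{Soundness}
Call $L_\pi$ \emph{degenerate} if the $R\times R$ matrix of its $g$-coordinates at the seed pairs $(Z_i,Z'_j)$ is singular.

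\begin{lemma}\label{lem:agree}
Let $L\in\Lambda_Y(\X)$ be any function of the table, and let $\varphi(z,B)$ be any function with values in $\F^{2H+4}$. For each $\pi$,
\[
\Prob\{L_\pi(\theta)=\varphi(z(\theta),B)\neq0\text{ and }L_\pi\text{ is degenerate}\}=O(h^{-5}).
\]
\end{lemma}
\begin{proof}
Conjugating the second half of the table, with its parameters and nodes, reduces the claim to $\pi=\mathrm{id}$. Put $\eta=h^{-6}$.

Fix $B$ and one coordinate $\varphi_0$ of $\varphi(\cdot,B)$. List the polynomials of degree at most $3H$ that agree with $\varphi_0$ on at least an $\eta/4$ fraction of points. Distinct polynomials agree on at most a $3H/q$ fraction, so the list has size $O(1/\eta)$. Call a point \emph{explained} if some member agrees with $\varphi_0$ there.

We claim that any assignment of polynomials of degree at most $3H$ to lines agrees with $\varphi_0$ at an unexplained point with probability less than $\eta$. Otherwise, replace $\varphi_0$ on the explained points by a fixed monomial of degree $3H+1$. By (R2), some polynomial of degree at most $3H$ agrees with the new function on an $\eta/2$ fraction of points. At most a $(3H+1)/q$ fraction of all points are explained points of this agreement. The polynomial therefore belongs to the list and agrees with $\varphi_0$ at an unexplained point, a contradiction.

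Obtain $\tilde\theta$ from $\theta$ by resampling $\tau$ and $\tau'$. At a cost of $O(1/q)$, condition on the linear independence in (F1) for $\theta,\tilde\theta$ and the $\theta'_j$. Then $z(\theta),z(\tilde\theta),B$ are independent and uniform. The law of $(\theta,\tilde\theta)$ is invariant under affine reparametrization of the line joining them, and $z$ is affine on this line. Hence, given $B$ and the image line, the point $z(\theta)$ is uniform on the line and independent of the polynomial that $L_{\mathrm{id}}$ induces there. The claim therefore applies to every coordinate.

Consequently, outside an event of probability $O(h\eta)$, the event in the lemma implies that $L_{\mathrm{id}}(\theta)=Q(z(\theta))$ for some nonzero $Q$ in the product of the lists. This product depends only on $B$ and has size $2^{O(h\log h)}=q^{o(1)}$. By the Schwartz--Zippel lemma in $\theta$, we then have $L_{\mathrm{id}}=Q\circ z$ identically, except with probability $q^{-1+o(1)}$. In that case $Q$ satisfies the local identities at $(Z_1,Z'_1)$, and its $g$-coordinate is singular on the seeds.

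By (F1), the seeds are independent of $B$ up to an error $O(1/q)$. Fix $Q\neq0$. If $Q$ violates a local identity somewhere, it does so at the random seed pair with probability $1-O(h/q)$. Otherwise $Q=C_y$ for a nonzero $y\in Y_\F$, by Lemma~\ref{lem:code}. The entries of $y$ are the values of $g_y$ at matrices of unit vectors. So, by Lemma~\ref{lem:rank}, $\det[g_y(Z_i,Z'_j)]$ is a nonzero polynomial in the seeds, and it vanishes with probability $O(h/q)$. A union bound over $Q$ finishes the proof.
\end{proof}

A \emph{decoupled} check has the same marginal in each mode as the original check. In it, the data of mode 1 are independent of the rest, and modes 2 and 3 share the table but have independent uniform fibers.

\begin{lemma}[Decoupling]\label{lem:dec}
Perform one special check and $m\geq0$ ordinary checks independently. Let $F_k$, with $|F_k|\leq1$, be a function of the data of mode $k$, and let $F_1$ be symmetric in its $m+1$ probes. Decoupling all the checks changes $\E F_1F_2F_3$ by at most
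\[
2^{-R/2}+1_{m\geq1}(m+1)^{-1/2}+o(1).
\]
\end{lemma}
\begin{proof}
Number the checks $0,\dots,m$, with $0$ the special one. Take Fourier transforms in the functionals $c_1,\hat c_2,\hat c_3$, averaging over the scalars. By \eqref{eq:check},
\[
\E F_1F_2F_3=\E\sum_{\mathbf L\in\prod_i\Lambda_Y(\X^i)}\widehat F_1(\mathbf L(\theta))\,\widehat F_2(\mathbf L)\,\widehat F_3(\mathbf L)\,(-1)^{\nu(L^0)},
\]
where $\mathbf L(\theta)=(L^i(\theta^i))_i$. Write $\mathbf z$ for the probe points. Applying (F1) to two independent draws of the parameters on the same tables gives
\begin{equation}\label{eq:ind}
\Var\E[f(\mathbf z,B)\mid\text{tables}]=o(1)\qquad\text{for every bounded }f.
\end{equation}
So the term $\mathbf L=0$ is the decoupled expectation, up to $o(1)$.

Let $w_1$ and $w_2$ be the root mean squares of $\widehat F_1$ over $\alpha'$ and of $\widehat F_2$ over $\alpha$, and let $w_3=|\widehat F_3|$. By Lindsey's lemma, the average of a term over $\alpha,\alpha'$ is at most
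\[
w_1(\mathbf L(\theta))\,w_2(\mathbf L)\,w_3(\mathbf L)\,2^{-\operatorname{rk}\nu(L^0)/2}
\]
in absolute value. The weights $w_2w_3$ depend only on the tables, and they sum to at most one by Parseval's identity. It is therefore enough to bound
\begin{equation}\label{eq:goal}
\E\bigl[w_1(\mathbf L(\theta))\,2^{-\operatorname{rk}\nu(L^0)/2}\bigr]
\end{equation}
when $\mathbf L\neq0$ is an arbitrary function of the tables. Let $S=\{i:L^i\neq0\}$. With probability $1-o(1)$, the tuple $\mathbf L(\theta)$ also has support $S$. There are three cases.

\emph{Case 1: $0\notin S$.} This requires $m\geq1$. For a fixed proper nonempty $S'\subset\{0,\dots,m\}$, let $W_{S'}(\mathbf z,B)$ be the sum of $w_1^2$ over the tuples with support $S'$. By (F1) and symmetry, $\E W_{S'}\leq\binom{m+1}{|S'|}^{-1}+o(1)$. By \eqref{eq:ind}, $\E[W_S1_{0\notin S}]\leq1/(m+1)+o(1)$. So this case contributes at most $(m+1)^{-1/2}+o(1)$ to \eqref{eq:goal}.

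\emph{Case 2: some $L^0_\pi$ is nondegenerate.} Then $\det M_\pi(L^0)$ is a nonzero polynomial of degree at most $R\Delta$ in the conjugated parameters $\theta'_j$. It is nonzero with probability $1-o(1)$. By \eqref{eq:rk}, the contribution is at most $2^{-R/2}+o(1)$.

\emph{Case 3: $0\in S$ and every $L^0_\pi$ is degenerate.} Values $w_1<1/h$ contribute $o(1)$. For each $(\mathbf z,B)$, at most $h^2$ tuples have $w_1\geq1/h$. Fix the tables and parameters of the ordinary checks. Apply Lemma~\ref{lem:agree} to each position in this list and to each of the $h^2$ automorphisms. The total probability is $O(1/h)$.
\end{proof}

\section{Order Five: Small Discrepancy}\label{app:five}
A \emph{split} writes a wide block as a sum of four plain ones. Choose a wide table $\X$ and four uniform pairs $(s_k,s'_k)$. Condition on the event that, for every $\pi$, the four vectors $(1,s_k,s_k'^\pi,s_ks_k'^\pi)$ are linearly independent. This event has probability $1-o(1)$. Let $u_k$ be a block on the plain table $(X+s_kV,X'+s'_kV')$ with an independent uniform fiber.

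Let $\LL_0\subseteq\LL$ consist of the labels for which each $L_\pi$ is affine in $s$ and, separately, in $s'^\pi$. Such a label is determined by its four restrictions $L|_k$ to $(s,s')=(s_k,s'_k)$. Let $u$ be a block on $\X$ with uniform scalars, and with $\hat c$ uniform subject to
\[
\hat c(L)=\sum_k\hat c_k(L|_k)\qquad(L\in\LL_0).
\]
Then $u$ has a uniform fiber. By (F2), $\val_y(u)=\sum_k\val_y(u_k)$ for every $y$.

\begin{lemma}\label{lem:split}
For functions bounded by one,
\[
\E\Bigl[f(u)\prod_kf_k(u_k)\Bigr]=\E f\prod_k\E f_k+o(1)
\]
whenever (a) $f$ depends only on the table, or (b) some $f_k$ is constant.
\end{lemma}
\begin{proof}
Given the tables, the expectation is $\sum_{L\in\LL_0}\hat f(L)\prod_k\hat f_k(L|_k)$. Apart from the conditioning, the four plain tables are independent given $\X$. So (F3) shows that the term $L=0$ averages to the stated product, up to $o(1)$. In case (a) there are no other terms.

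In case (b), only labels with $L|_k=0$ contribute, and these are determined by their other three restrictions. By Cauchy--Schwarz, the nonzero terms total at most $(\sum_{L\neq0,\,L|_k=0}\hat f(L)^2)^{1/2}$. A fixed nonzero $L$ has $L|_k=0$ with probability $O(1/q)$, so this bound has expectation $o(1)$.
\end{proof}

Define a distribution $\mu_5$ on five-tuples of \emph{vertices}. Perform one special check on a wide table, and $t$ independent splits. Each split gives its wide block to mode 3 and its plain blocks to modes $1,2,4,5$. The vertex of mode 3 is the \emph{multiset} of its $t+1$ blocks. Each other vertex is the ordered list of that mode's data.

\begin{proposition}\label{prop:five}
For all functions $F_k$ of the $k$-th vertex with $|F_k|\leq1$,
\[
\Bigl|\E_{\mu_5}\prod_kF_k-\prod_k\E F_k\Bigr|\leq2^{-R/2}+2(t+1)^{-1/2}+o(1).
\]
\end{proposition}
\begin{proof}
Regard $F_3$ as a symmetric function of blocks $0,\dots,t$. Let $A_i$ average the fiber of block $i$, and let $E_i$ average the whole block. Condition on the splits and apply Lemma~\ref{lem:dec} with $m=0$. At a cost of $2^{-R/2}+o(1)$, we may replace $F_3$ by $A_0F_3$ and average the special data out of $F_1$.

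For $k=1,2$, write the Efron--Stein decomposition over the splits as $F_k=\sum_{S_k\subseteq[t]}F_k^{S_k}$. Decompose $A_0F_3$ by using
\[
\mathrm{Id}=E_i+(A_i-E_i)+(\mathrm{Id}-A_i)
\]
at each $i\in[t]$. This gives a constant number of bounded terms. Apply Lemma~\ref{lem:split} to split $i$, with everything else fixed. A term is $o(1)$ if it has
\begin{itemize}
\item the factor $A_i-E_i$, by (a);
\item the factor $E_i$ with $i\in S_1\cup S_2$, by (a);
\item the factor $\mathrm{Id}-A_i$ with $i\notin S_1\cap S_2$, by (b).
\end{itemize}
What remains is $\sum_S\E F_1^SF_2^SF_3^SF_4F_5$, where
\[
F_3^S=A_0\prod_{i\in S}(\mathrm{Id}-A_i)\prod_{i\in[t]\setminus S}E_i\,F_3.
\]
The projections $\prod_{i\in S}(\mathrm{Id}-A_i)\prod_{i\notin S}A_i$, for $S\subseteq\{0,\dots,t\}$, are mutually orthogonal. Symmetry thus gives $\|F_3^S\|_2^2\leq\binom{t+1}{|S|}^{-1}\leq1/(t+1)$ for nonempty $S\subseteq[t]$. Applying (b) to one split at a time gives $\|F_1^SF_3^S\|_2=\|F_1^S\|_2\|F_3^S\|_2+o(1)$. The terms with $S\neq\emptyset$ therefore total at most
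\[
(t+1)^{-1/2}\sum_S\|F_1^S\|_2\|F_2^S\|_2+o(1)\leq(t+1)^{-1/2}+o(1).
\]
In the last term, $F_1^\emptyset=\E F_1$, and $\Var F_3^\emptyset\leq1/(t+1)$ by symmetry. Also $F_2^\emptyset$ is independent of $F_4F_5$, and $\E F_4F_5=\E F_4\,\E F_5+o(1)$ by (a).
\end{proof}

\section{Order Three: Hitting Every Large Box}\label{app:three}
\subsection{Construction}
All tables are now plain. We regard a block as having three \emph{coordinates}: $(\rho,X)$, $(\rho',X')$ and $c$. A \emph{move of type $j$} produces three blocks that share two uniform coordinates and differ in coordinate $j$.
\begin{itemize}
\item For $j=3$, the functionals are uniform subject to $c_1+c_2+c_3=0$.
\item For $j=1,2$, the three coordinates are $(\rho_k,X+s_kV)$. Here $X$ is uniform, $V$ is a random direction, and the pairs $(\rho_k,s_k)\in\F^\times\times\F$ are uniform subject to $\sum_k\rho_k=\sum_k\rho_ks_k=0$.
\end{itemize}
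Each block is uniform. By (F2), their values sum to zero for every $y$.

\begin{lemma}\label{lem:move}
Let $f_1,f_2,f_3$ be bounded functions of the three moving coordinates. Then $\E f_1f_2f_3=\prod_k\E f_k+o(1)$ if some $f_k$ is constant, or if $j\leq2$ and $f_3$ does not depend on the scalar.
\end{lemma}
\begin{proof}
For $j=3$ this is pairwise independence. For $j\leq2$, symmetry lets us assume that $f_3$ ignores the scalar. Fix $X$ and $V$. Up to total variation $O(1/q)$, the vectors $(\rho_k,\rho_ks_k)\in\F^2$ are uniform subject to having sum zero. Regard the $f_k$ as functions on $\F^2$ that vanish when $\rho=0$. For $(b,b')\neq0$, the Fourier coefficient
\[
q^{-2}\sum_sf_3(X+sV)\sum_{\rho\neq0}(-1)^{\Tr(\rho(b+b's))}
\]
is $O(1/q)$. The conditional expectation is therefore the product of the three line averages, up to $O(1/q)$. Now use (F3).
\end{proof}

A \emph{round} gives one item to each of three modes. It is a move of type 1, 2 or 3, or an ordinary check, each with probability $1/4$. In a \emph{decoupled round}, the check is decoupled. To sample from $\mu_3$, perform one special check and $t$ independent rounds. The vertices are as follows.
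\begin{itemize}
\item Mode 1: the multiset of its $t+1$ items, together with $(B,\alpha')$.
\item Mode 2: the multiset of its $t$ blocks from the rounds, together with its special block and $\alpha$.
\item Mode 3: the multiset of its $t+1$ blocks.
\end{itemize}

\begin{proposition}\label{prop:three}
For every $\gamma\in(0,1)$ there are $t$, $R$ and $c_1>0$ such that, for large $N$, all $[0,1]$-valued vertex functions with $\E F_k\geq\gamma$ satisfy $\E_{\mu_3}F_1F_2F_3\geq c_1$.
\end{proposition}

\subsection{Revealing Most of the Rounds}
\begin{lemma}\label{lem:one}
For every $C_0\geq1$ there are $\kappa\geq1$ and $v_0>0$ with the following property. Let $\varphi_k$ be a function of the $k$-th item of a decoupled round, with values in $(0,C_0]$, mean one and variance at most $v_0$. Then $\E(\varphi_1\varphi_2\varphi_3)^\kappa\geq1-o(1)$.
\end{lemma}
\begin{proof}
Put $\eta=1/160$ and $\kappa=384C_0/\eta^2$. Let $f_k$ be $\log\varphi_k$ clipped to $[-2\eta,\eta]$, and set
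\[
\zeta=\sum_kf_k,\qquad v=\sum_k\E f_k^2=O(v_0),\qquad\omega=\sum_k\Prob\{\log\varphi_k>\eta\}.
\]
Implied constants depend only on $C_0$. Pointwise we have $\varphi_k-1\leq f_k+f_k^2+C_01_{\log\varphi_k>\eta}$ and $|f_k-(\varphi_k-1)|=O(f_k^2)$. Hence
\begin{equation}\label{eq:mean}
\E\zeta\geq-v-C_0\omega,\qquad|\E f_k|=O(v).
\end{equation}

\emph{The second moment.} Condition on a move of type $j$ and on its shared coordinates. By Lemma~\ref{lem:move}, the variance of $\zeta$ is, up to $o(1)$, the sum of the variances of the $f_k$ along coordinate $j$. By the Efron--Stein inequality, the sum over $j$ of the expected variances along coordinate $j$ is at least the variance over uniform blocks. In a decoupled check, the variance of $\zeta$ is at least that of $f_1$ over probes. Finally, only $f_1$ has a mean that depends on the type. The law of total variance gives $\Var\zeta\geq\frac14\sum_k\Var f_k-o(1)$. So for small $v_0$,
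\begin{equation}\label{eq:var}
\E\zeta^2\geq v/5-o(1).
\end{equation}

\emph{Large values.} Let $\mathcal S$ be the set of blocks at which some $\log\varphi_k$ is less than $-\eta/4$. It has measure $O(v)$. Call a block \emph{trapped} if $\mathcal S$ has density greater than $1/4$ on each of the three coordinate lines through it. The three projections of the trapped set have measure $O(v)$. By the Loomis--Whitney inequality, the trapped set has measure $O(v^{3/2})$.

Fix $k$, and assign to each untrapped block with $\log\varphi_k>\eta$ a coordinate $j$ along which $\mathcal S$ has density at most $1/4$. Consider a move of type $j$ that gives mode $k$ a block assigned to $j$. By Lemma~\ref{lem:move} and a union bound, both other blocks avoid $\mathcal S$ on at least half of this event, up to $o(1)$. When they do, $\zeta\geq\eta/2$. For small $v_0$, the same holds for probes with $\log\varphi_1>\eta$, by independence. Each type has probability $1/4$, so averaging over $k$ gives
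\begin{equation}\label{eq:esc}
\Prob\{\zeta\geq\eta/2\}\geq\omega/24-O(v^{3/2})-o(1).
\end{equation}

\emph{Conclusion.} If no $\log\varphi_k$ is below $-2\eta$, then $\prod_k\varphi_k^\kappa\geq e^{\kappa\zeta}$. Otherwise $\zeta\leq0$, and this case has probability at most $v/(4\eta^2)$. Let $\psi(x)=e^x-1-x$. We have $\psi(x)\geq x^2/(2+|x|)$ for all $x$, and $\psi(x)\geq x^2/2$ for $x\geq0$. Since $|\zeta|\leq6\eta$, averaging these two bounds gives
\[
\psi(\kappa\zeta)\geq\frac{\kappa\zeta^2}{16\eta}+\frac{\kappa^2\eta^2}{16}1_{\zeta\geq\eta/2}.
\]
By \eqref{eq:mean}--\eqref{eq:esc},
\[
\E\prod_k\varphi_k^\kappa-1\geq-\kappa(v+C_0\omega)+2\kappa v+\kappa C_0\omega-\frac v{4\eta^2}-O(v^{3/2})-o(1).
\]
This is at least $-o(1)$ when $v_0$ is small enough.
\end{proof}

\begin{lemma}\label{lem:prefix}
For every $\gamma\in(0,1)$ there are $c_0>0$ and $m_0$ such that the following holds whenever $t\geq m\geq m_0$. Suppose that the rounds are decoupled and that the $F_k$ are as in Proposition~\ref{prop:three}. Let $p_k$ be the conditional expectation of $F_k$ given the first $t-m$ rounds. Then $\E p_1p_2p_3\geq c_0-o(1)$.
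\end{lemma}
\begin{proof}
Put $\gamma'=\gamma^3/16$ and $C_0=2/\gamma'$. Let $p_{k,i}$ be the conditional expectation of $F_k$ after $i$ rounds. By symmetry and Bessel's inequality, the variance of $p_{k,i+1}$ given the first $i$ rounds is at most $1/(t-i)$. If $m_0\geq1/(\gamma'^2v_0)$, then Lemma~\ref{lem:one} applies to
\[
\varphi_k=(p_{k,i+1}+\gamma')/(p_{k,i}+\gamma')
\]
for every $i<t-m$. Therefore $\E\prod_k(p_k+\gamma')^\kappa\geq\gamma^{3\kappa}-o(1)$. The product $\prod_k(p_k+\gamma')$ is always at most $8$, and it is at most $\gamma^3/2$ if some $p_k\leq\gamma'$. So all three $p_k$ exceed $\gamma'$ with probability at least $\frac12(\gamma^3/8)^\kappa-o(1)$.
\end{proof}

\subsection{The Remaining Rounds}
\begin{lemma}\label{lem:avg}
Let $F$ be a symmetric function of $t'$ uniform blocks, with $\|F\|_2\leq1$. Let $e(k)$ be its squared norm after averaging out $k$ blocks.
\begin{enumerate}
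\item[(a)] Let $A_I$ average the fibers of the blocks in $I$. For $\emptyset\neq I\subseteq I'$, we have $\|A_IF-A_{I'}F\|_2^2\leq|I'\setminus I|/|I|$.
\item[(b)] Let $I_1,I_2,I_3$ be disjoint sets of size $m'$. Let $\mathcal N$ average coordinate $j$ of the blocks in $I_j$, for $j=1,2,3$. Then $\|\mathcal NF\|_2^2\leq e(k)+\sqrt{3k/m'}$ for every $k\leq t'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The norm $\|A_IF\|_2^2$ depends only on $|I|$. Its successive decrements $\|(\mathrm{Id}-A_i)A_IF\|_2^2$ are nonincreasing, because the projections commute, and they sum to at most one.

(b) Use the Efron--Stein decomposition over all $3t'$ coordinates. By symmetry we may permute the blocks at random. Consider a component that involves $l\geq1$ blocks. For some $j$, it involves coordinate $j$ in at least $l/3$ of them. It therefore survives $\mathcal N$ with probability at most $(1-m'/t')^{l/3}\leq3t'/(m'l)$. Averaging out $k$ blocks removes it with probability at most $kl/t'$. Its coefficient in $\|\mathcal NF\|_2^2-e(k)$ is at most the smaller of these two bounds, hence at most their geometric mean.
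\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Take large integers $J$ and $m_1\geq m_0$. Put $m_{i+1}=m_i^4$ and $t=m_{J+1}$. Let $\bar F_2$ be $F_2$ with its special data averaged out. Let $e_2$ and $e_3$ be the functions in Lemma~\ref{lem:avg} for $\bar F_2$ and $F_3$. By the pigeonhole principle, some $i\leq J$ satisfies
\[
e_2(m_i)-e_2(m_{i+1})+e_3(m_i+1)-e_3(m_{i+1}+1)\leq2/J.
\]
Put $m=m_{i+1}$, and define $p_k$ as in Lemma~\ref{lem:prefix}. Suppose that $\mathcal N$ acts on three sets of $\sqrt m$ blocks from the last $m$ rounds. Orthogonality and Lemma~\ref{lem:avg}(b) give
\begin{equation}\label{eq:res}
\|\mathcal N\bar F_2-p_2\|_2^2+\|\mathcal NF_3-p_3\|_2^2\leq2/J+O(m^{-1/8}).
\end{equation}

Condition on the types and the moves, and decouple all checks by Lemma~\ref{lem:dec}. The expected cost is $2^{-R/2}+O(t^{-1/2})+o(1)$. Except with probability $O(1/m)$, every type occurs at least $m/8$ times in the last $m$ rounds. Fix such a sequence of types. Among these rounds, let $I$ be the set of checks, and let $I_j$ be a set of $\sqrt m$ moves of type $j$.

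\emph{Mode 3.} Its fibers in $I$ are independent of everything else, so we may replace $F_3$ by $A_IF_3$. By Lemma~\ref{lem:avg}(a), we may replace this by $A_{I'}F_3$, where $I'=I\cup I_1\cup I_2\cup I_3$, at a cost of $O(m^{-1/4})$. The new function ignores the scalars in $I_1\cup I_2$ and the functionals in $I_3$. Applying Lemma~\ref{lem:move} to one round at a time, we replace it by $\mathcal NA_{I'}F_3$ at a cost of $o(1)$. Since $\mathcal NA_{I'}F_3-p_3=A_{I'}(\mathcal NF_3-p_3)$, the bound \eqref{eq:res} lets us replace it by $p_3$.

\emph{Mode 2.} Its special data are now independent of the other factors, so $F_2$ may be replaced by $\bar F_2$. The pairwise case of Lemma~\ref{lem:move} lets us replace $\bar F_2$ by $\mathcal N\bar F_2$ at a cost of $o(1)$. By \eqref{eq:res}, we may then replace it by $p_2$.

After averaging over the types, we are left with $\E F_1p_2p_3=\E p_1p_2p_3$. Lemma~\ref{lem:prefix} gives
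\[
\E_{\mu_3}F_1F_2F_3\geq c_0-2^{-R/2}-O\bigl(J^{-1/2}+m_1^{-1/4}\bigr)-o(1),
\]
with an absolute implied constant. Since $c_0$ depends only on $\gamma$, we can choose $R,J,m_1$ so that $c_1=c_0/2$ works.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:cert}}\label{app:final}
\subsection{The Pattern and the Tensor}
For class (i), take $\mu=\mu_5$ with $2^{-R/2}+2(t+1)^{-1/2}\leq\varepsilon/2$. For class (ii), take $\mu=\mu_3$ as in Proposition~\ref{prop:three}. Give each further mode a single vertex with no items.

A sample from $\mu$ has a description of length $h^{O(1)}$. It is produced by a constant number of uniform choices, from sets whose sizes are powers of two or depend only on $q$. So the probabilities of $\mu$ have a common denominator $D_0=2^{h^{O(1)}}$, and they can be computed in quasi-polynomial time. Let $d$ be a sufficiently large fixed power of $D_0$.

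Let $\mu^{(k)}$ be the marginals of $\mu$. Assign exactly $d\mu^{(k)}(v)$ indices of mode $k$ to each vertex $v$. Include each index tuple lying over $(v_1,\dots,v_n)$ in $\Omega$ independently, with probability
\[
d^{a-n}\,\frac{\mu(v_1,\dots,v_n)}{\prod_k\mu^{(k)}(v_k)}\leq d^{a-n}D_0^n\leq1.
\]
For a box $\prod_kI_k$, let $F_k(v)$ be the fraction of the indices of $v$ that lie in $I_k$. Then $\E F_k=|I_k|/d$, and the expected number of samples in the box is $d^a\,\E_\mu\prod_kF_k$. There are at most $2^{nd}$ boxes and $a>1$. By Bernstein's inequality, with probability $1-o(1)$ all these counts are within $o(d^a)$ of their means. Thus, if $\Phi$ has at most one solution, Propositions~\ref{prop:five} and~\ref{prop:three} give $\Omega\in\mathfrak P$ with probability $1-o(1)$. In class (ii) we may take $c=c_1\gamma^{n-3}/2$.

For a binary matrix $y$ and any tuple of vertices, define
\[
\T_y(v_1,\dots,v_n)=(-1)^{\nu_y(v_1,v_2)}\prod_kx_{k,y}(v_k),\qquad x_{k,y}(v)=\prod_{\text{items }u\text{ of }v}(-1)^{\val_y(u)}.
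\]
Lift $\T_y$ to $[d]^n$. Then $\T_{y+y'}=\T_y\hadam\T_{y'}$. By \eqref{eq:check} and the cancellation in splits and moves, $\T_y=1$ on $\Omega$ for every $y\in Y$. Hence for every solution $w$,
\begin{equation}\label{eq:data}
(\T_{y^w})_\Omega=(\T_{y^*})_\Omega,
\end{equation}
and the right side can be computed without knowing $w$. For bits $b,b'$ we have $(-1)^{bb'}=(1-b)+b(-1)^{b'}$. So \eqref{eq:factor} shows that $\T_{y^w}$ has CP rank at most two.

\subsection{Recovery}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (R1), it suffices to find the solution $w$ of a uniquely satisfiable $\Phi$ with constant probability. Run the assumed algorithm on the data \eqref{eq:data}, and suppose that it succeeds for $\T=\T_{y^w}$.

Clip $\widehat\T$ to $[-1,1]$, which cannot increase the error, and scale $\W$ to have average entry one. Since $(\T-\widehat\T)^2\geq1-2\T\widehat\T$ entrywise, the tensor $\mathcal X=\delta\,\W\hadam\widehat\T$ satisfies
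\[
\|\mathcal X\|_\infty\leq1,\qquad d^{-n}\langle\mathcal X,\T\rangle\geq\delta_1:=\delta^2/2.
\]
For some choice of the indices in the other modes, the resulting vector in mode 3 has absolute correlation at least $\delta_1$ with $x_{3,y^w}$. Average this vector over the indices of each vertex, and then fix all but one of the $t+1$ independent blocks. For a suitable choice we obtain a function $f$ of one block with $|f|\leq1$ and
\[
|\E f(u)(-1)^{\val_{y^w}(u)}|\geq\delta_1.
\]
There are quasi-polynomially many choices, and we try them all.

Let $\hat f_\X(L)$ be the average of $f\cdot(-1)^{\hat c(L)}$ over the fiber of $\X$. Then $\sum_L\hat f_\X(L)^2\leq1$ and $\E\hat f_\X(\Lambda_{y^w}(\X))^2\geq\delta_1^2$. For each $z\in\mathbb M^2$, sample $(\X,\theta)$ conditioned on $z(\theta)=z$. Then choose $L$ with probability $\hat f_\X(L)^2$, taking $L=0$ with the remaining probability. Let $\varphi(z)$ be the $g$-coordinate of $L_{\mathrm{id}}(\theta)$.

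By (F1), the expected agreement of $\varphi$ with $g_{y^w}$ is at least $\delta_1^2/2$. With probability at least $\delta_1^2/4$, the agreement is therefore at least $\delta_1^2/4$. In that case (R3) produces a short list that contains a program for $g_{y^w}$. Each bit $w_i=y^w_{\{i\},\emptyset}$ is the value of $g_{y^w}$ at a known point. We test every candidate assignment against $\Phi$. The procedure runs in quasi-polynomial time and never accepts an unsatisfiable formula, so $\mathrm{NP}\subseteq\mathrm{RQP}$.
\end{proof}

\subsection{Verification}
\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Given a formula $\Psi$, form $(\neg x_0\wedge x=0)\vee(x_0\wedge\Psi(x))$. Convert it into a 3-CNF $\Phi$ with the same number of solutions, and construct $\Omega$. If $\Psi$ is unsatisfiable, then $\Phi$ has one solution, so $\Omega\in\mathfrak P$ with probability $1-o(1)$.

Otherwise $\Phi$ has distinct solutions $w,w'$. By \eqref{eq:data}, the tensors $\T_{y^w}$ and $\T_{y^{w'}}$ agree on $\Omega$. Put $y=y^w+y^{w'}\neq0$. Since $g_y$ is a nonzero polynomial, $\Prob\{\Lambda_y(\X)=0\}=o(1)$. Therefore
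\[
d^{-n}|\langle\T_{y^w},\T_{y^{w'}}\rangle|\leq|\E x_{3,y}|=\Prob\{\Lambda_y(\X)=0\}^{t+1}=o(1).
\]
The two tensors differ in a $\frac12-o(1)$ fraction of their entries. An algorithm that distinguishes the two cases thus decides whether $\Psi$ is satisfiable.
\end{proof}

\end{document}
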